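\documentclass[journal,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On Throughput and Delay of Buffer-Limited MANETs: A Short Proof in the Decoupled Queuing Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite storage limits what a mobile ad hoc network (MANET) can deliver. Liu, Xu, Shen, Jiang and Taleb gave formulas for the throughput, expected end-to-end delay and throughput capacity of a two-hop relay MANET in which each node has a finite source buffer and a finite shared relay buffer. Their derivation treats each buffer as a queue driven by independent time slots, and lets the buffers interact only through two stationary probabilities. This paper gives a short, self-contained proof of their formulas in that decoupled model, with and without feedback. Detailed balance gives the occupancy distributions, and one shift of a summation index gives the mean relay occupancy. This identity yields the delay through Little's law, and the capacity through a rearrangement. Two examples show that the decoupling assumptions cannot simply be dropped: the throughput formula can fail for the underlying mobile network, even under i.i.d.\ mobility.
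\end{abstract}

\section{Introduction}

In a mobile ad hoc network (MANET), nodes carry packets for one another until they meet the intended destinations. The performance of such a network therefore depends on how often nodes meet and on how much they can store. Studies of the subject fall into two groups, according to whether storage is taken to be unlimited.

With unlimited buffers, Grossglauser and Tse \cite{GT} showed that two-hop relaying sustains a constant per node throughput as the network grows. Neely and Modiano \cite{NM} then computed the capacity and delay of a cell-partitioned network under independent and identically distributed (i.i.d.) mobility.

With limited buffers, Herdtner and Chong \cite{HC} studied how throughput scales with relay storage. Liu \emph{et al.} later obtained expressions for the capacity \cite{LiuCap} and the delay \cite{LiuDelay} when only the relay buffer is finite. Liu, Xu, Shen, Jiang and Taleb \cite{Liu} allowed both buffers to be finite. Their Theorem~1 gives the throughput and the expected end-to-end (E2E) delay, and their Theorem~2 gives the throughput capacity. These two theorems are the subject of this paper.

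\subsection{Motivation}

The derivations in \cite{LiuCap,LiuDelay,Liu} describe a relay buffer by its number of packets and its number of non-empty queues. They find the conditional distribution of the second number by a counting argument, average over it, and solve the resulting birth-death chain. The delay is obtained by following a tagged packet, which requires the queue lengths seen on admission. For the source buffer, \cite{Liu} quotes both this distribution and the stationary one from \cite{Daduna}. The capacity is deduced in \cite{Liu} from a monotonicity lemma, whose proof uses three derivative computations and an inequality between products of binomial coefficients. We show that none of these steps is needed.

Our tools are classical. The closest earlier work is that of Kamoun and Kleinrock \cite{KK}, who derived the blocking, throughput and delay of a continuous-time shared buffer from the product form of its joint queue lengths. We use the same product form, checked by detailed balance as in Kelly \cite{Kelly}, together with Little's law \cite{Little,Stidham}. The index shift in Lemma~\ref{lem:mean} is an elementary instance of the idea behind the mean value analysis of Reiser and Lavenberg \cite{RL}. What we add is the observation that this one shift settles both the delay and the capacity in \cite{Liu}, without evaluating any sum of binomial coefficients.

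\subsection{Our Contributions}

\begin{itemize}
\item We prove Theorem~1 of \cite{Liu}, with and without feedback, under the decoupling assumptions used in its original derivation, stated below as (A1) and (A2). Beyond elementary facts on finite Markov chains, the only result we quote is Little's law.

\item Under the same assumptions, we write the gap between capacity and throughput as an explicit nonnegative quantity. This proves Theorem~2 of \cite{Liu} without a monotonicity lemma, and quickly shows that feedback improves throughput.

\item In \cite{Liu}, the decoupling is treated as a property of the mobile network itself. We show by two examples that it is not, and that both theorems are false as statements about every network of the class considered there. They have to be read as theorems about the decoupled model.
\end{itemize}

Section~\ref{sec:prelim} sets out the model, Section~\ref{sec:osd} treats the two buffers, and Section~\ref{sec:perf} gives the performance formulas. The examples are in Section~\ref{sec:cases}, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:osd}--\ref{app:main} contain the entire proof of the main theorem.

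\section{Preliminaries}\label{sec:prelim}

This section recalls the network of \cite{Liu}, and then states the queuing model and the metrics.

\subsection{System Models}

Time is slotted, and there are $n\ge3$ nodes. Their trajectories are independent and identically distributed, and each is stationary and ergodic with uniform stationary distribution. Every node is the source of one flow, the destination of another, and a possible relay for the remaining
\[
k=n-2
\]
flows. In each slot a node generates a packet with probability $\lambda\in(0,1]$, written $\lambda_s^+$ in \cite{Liu}. Its own packets wait in a first-in-first-out (FIFO) source buffer of size $B_s\ge1$. Its relay buffer has $B_r\ge0$ places, shared by $k$ FIFO queues, one for each relayed flow.

\subsection{Two-Hop Relay Routing without/with Feedback}

A node that wins the channel serves its own destination if that node is in range. Otherwise it picks a random node in range and tosses a fair coin. According to the outcome, it either offers that node one of its own packets for relaying, or delivers a relayed packet addressed to that node. It stays idle if it has no suitable packet. A packet offered to a full relay is lost \emph{without feedback}, and remains at its source \emph{with feedback}.

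Let $p_{sd}$, $p_{sr}$ and $p_{rd}$ be the probabilities, per slot, that a node has a source-to-destination, source-to-relay or relay-to-destination opportunity. We take them to be positive. Their sum is at most $1$, and the fair coin gives $p_{sr}=p_{rd}$.

\subsection{Decoupled Queuing Model}

Buffers are observed at the start of a slot. Let $\pi_s$ and $\pi_r$ be the stationary occupancy state distributions (OSDs) of a source buffer and a relay buffer, and put
\[
\rho=1-\pi_s(0),\qquad \beta=\pi_r(B_r).
\]
In the decoupled model, each buffer sees the other buffers only through these two numbers.

\smallskip
\noindent\textbf{(A1) Source buffer.} In each slot, independently of the past, the source gets at most one opportunity: to its destination with probability $p_{sd}$, to a relay with free space with probability $p_{sr}(1-\beta)$, or to a full relay with probability $p_{sr}\beta$. After any transmission, a packet is generated independently with probability $\lambda$, and is admitted if there is room.

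\smallskip
\noindent\textbf{(A2) Relay buffer.} In each slot, independently of the past, at most one of $2k$ events occurs. For each $j\in\{1,\dots,k\}$, a packet is offered to queue $j$ with probability $\rho p_{sr}/k$, and queue $j$ gets a delivery opportunity with probability $p_{rd}/k$. An offered packet is admitted if the buffer is not full.

\smallskip
These are the assumptions with which \cite{Liu} computes. Assumption (A1) is used in its Section~III and Appendices~B and~D, and (A2) in its Section~III-A and Appendices~A, B and~D. The order of events in (A1) is the one that produces the source OSD stated there.

By (A1), a non-empty source releases a packet with probability
\begin{equation}
\mu_s=\begin{cases}
p_{sd}+p_{sr}, & \text{without feedback},\\
p_{sd}+p_{sr}(1-\beta), & \text{with feedback}.
\end{cases}\label{eq:mu}
\end{equation}
In both cases $0<\mu_s<1$.

\subsection{Performance Metrics}

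\textbf{Throughput}: $T$ is the long-run number of packets of one flow delivered per slot.

\textbf{Throughput Capacity}: $T_c$ is the maximum of $T$ over $\lambda\in(0,1]$.

\textbf{End-to-end Delay}: The delay $D$ of a delivered packet is its time in the source buffer plus its time, if any, in a relay buffer. Its long-run mean over delivered packets is $\mathbb{E}\{D\}$. As in \cite[Appendix~D]{Liu}, each of the two parts is evaluated in the model of the corresponding buffer.

We use Little's law in the following form \cite{Little,Stidham}: if packets enter a system at a finite long-run rate $\gamma$ and stay for a finite long-run mean time $W$, then the time-average number present is $\gamma W$. These averages exist here, because each buffer is a finite Markov chain with one recurrent class, and each packet leaves after a bounded number of geometric waiting times.

\section{Buffer Occupancy Process Analysis}\label{sec:osd}

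This section determines the two OSDs and their means. Feedback enters only through (\ref{eq:mu}), so both scenarios are handled together. Put
\[
\tau=\frac{\lambda(1-\mu_s)}{\mu_s(1-\lambda)},\qquad
\mathrm{C}_i=\binom{k-1+i}{i}.
\]
At $\lambda=\mu_s$ and at $\lambda=1$, formulas involving $\tau$ are read as limits.

\subsection{OSDs of the Source and Relay Buffers}

\begin{lemma}\label{lem:osd}
Under (A1) and (A2),
\begin{align}
\pi_s(0)&=\frac{\mu_s-\lambda}{\mu_s-\lambda\tau^{B_s}},\label{eq:ps0}\\
\pi_s(i)&=\frac{\pi_s(0)\,\tau^i}{1-\mu_s}, && 1\le i\le B_s,\label{eq:ps}\\
\pi_r(i)&=\frac{\mathrm{C}_i\rho^i}{\sum_{l=0}^{B_r}\mathrm{C}_l\rho^l}, && 0\le i\le B_r.\label{eq:pr}
\end{align}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:osd}.
\end{IEEEproof}

Without feedback, these formulas are explicit. With feedback, $\beta$ is a fixed point of the map $\beta\mapsto\mu_s\mapsto\rho\mapsto\pi_r(B_r)$ given by (\ref{eq:mu}), (\ref{eq:ps0}) and (\ref{eq:pr}). This continuous self-map of $[0,1]$ has a fixed point, and our results hold at each of its fixed points.

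\subsection{Mean Occupancies}

Let $N_s$ and $N_r$ be the means of $\pi_s$ and $\pi_r$. The delay formula of \cite{Liu} is expressed through
\begin{align}
L_s&=\frac{\sum_{i=0}^{B_s-1} i\tau^i}{\sum_{i=0}^{B_s-1}\tau^i}
=\frac{\tau-B_s\tau^{B_s}+(B_s-1)\tau^{B_s+1}}{(1-\tau)(1-\tau^{B_s})},\label{eq:Ls}\\
L_r&=\frac{1}{1-\beta}\sum_{i=0}^{B_r-1} i\,\pi_r(i),\label{eq:Lr}
\end{align}
with $L_r=0$ if $B_r=0$.

\begin{lemma}\label{lem:mean}
Under (A1) and (A2), $N_s=\rho(1+L_s)$ and
\begin{equation}
N_r=\rho\sum_{i=0}^{B_r-1}(k+i)\pi_r(i)=\rho(1-\beta)(k+L_r).\label{eq:key}
\end{equation}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:mean}.
\end{IEEEproof}

\section{Performance Analysis}\label{sec:perf}

We now turn to the three metrics. The delay and the capacity both come from (\ref{eq:key}).

\subsection{Throughput and Expected E2E Delay}

The following is Theorem~1 of \cite{Liu}.

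\begin{theorem}\label{thm:main}
Under (A1) and (A2), with or without feedback, for all $n\ge3$, $B_s\ge1$, $B_r\ge0$ and $\lambda\in(0,1]$,
\begin{align}
T&=(1-\pi_s(0))\bigl[p_{sd}+p_{sr}(1-\pi_r(B_r))\bigr],\label{eq:T}\\
\mathbb{E}\{D\}&=\frac{1+L_s}{\mu_s}
+\frac{(n-2+L_r)(1-\pi_r(B_r))}{p_{sd}+p_{sr}(1-\pi_r(B_r))},\label{eq:D}
\end{align}
where $\mu_s$, $\pi_s$, $\pi_r$, $L_s$ and $L_r$ are given by (\ref{eq:mu})--(\ref{eq:Lr}).
\end{theorem}

The throughput counts the packets that leave a source and are not lost. Each term of the delay is a mean occupancy from Lemma~\ref{lem:mean} divided by a packet rate. The proof is in Appendix~\ref{app:main}.

\begin{remark}
In \cite{Liu}, $L_s$ and $L_r$ are described as mean occupancies given that the buffer is not full. For $L_r$ this is (\ref{eq:Lr}). For $L_s$ it holds for the occupancy $Y$ just before packet generation. Indeed, admissions that find $i$ packets alternate with departures that leave $i$ packets. Hence $\lambda\Pr\{Y=i\}=\mu_s\pi_s(i+1)$ for $i<B_s$, and this is proportional to $\tau^i$. The proof of (\ref{eq:D}) does not use this interpretation.
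\end{remark}

\subsection{Throughput Capacity}

The next result contains Theorem~2 of \cite{Liu}.

\begin{theorem}\label{thm:cap}
Under (A1) and (A2), with or without feedback,
\begin{equation}
T_c=p_{sd}+p_{sr}\frac{B_r}{n-2+B_r}.\label{eq:Tc}
\end{equation}
Moreover, let $F=B_r-N_r$ be the mean free space of a relay buffer. Then for every $\lambda\in(0,1]$,
\begin{equation}
T_c-T=\pi_s(0)\left(p_{sd}+p_{sr}\frac{F}{n-2+B_r}\right).\label{eq:gap}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Write $k+i=(k+B_r)-(B_r-i)$ in (\ref{eq:key}). This gives $B_r-F=\rho(1-\beta)(k+B_r)-\rho F$, that is,
\[
\rho(1-\beta)=\frac{B_r-(1-\rho)F}{k+B_r}.
\]
By (\ref{eq:T}), $T$ is therefore the right side of (\ref{eq:Tc}) minus the right side of (\ref{eq:gap}). The latter is nonnegative, and it vanishes at $\lambda=1$, where $\pi_s(0)=0$.
\end{IEEEproof}

Identity (\ref{eq:gap}) also yields Corollary~2 of \cite{Liu} (see Appendix~\ref{app:fb}).

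\begin{corollary}\label{cor:fb}
Under (A1) and (A2), feedback strictly increases the throughput when $0<\lambda<1$.
\end{corollary}

\section{Case Studies}\label{sec:cases}

This section examines the mobile network itself, without assuming (A1) and (A2). Nothing above depends on it.

We use the first scenario of \cite[Section~V]{Liu}. The area is divided into $m\times m$ equal cells, with $m\ge2$, and two nodes are in range when they share a cell. In each slot, one uniformly chosen node of each occupied cell wins the channel. Both propositions below are proved in Appendix~\ref{app:cases}.

\subsection{Slow Mobility}

Suppose that at the start of each slot every node, independently, redraws its position uniformly with probability $\epsilon>0$, and otherwise stays where it is. This mobility model is stationary, ergodic and uniform, as \cite{Liu} requires. The probabilities $p_{sd}$, $p_{sr}$ and $p_{rd}$ are positive and do not depend on $\epsilon$.

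\begin{proposition}\label{prop:slow}
In this network, with or without feedback and for every $\lambda$,
\[
T\le p_{sd}+n(n-2)B_r\,\epsilon .
\]
Hence, for $B_r\ge1$ and sufficiently small $\epsilon$, formula (\ref{eq:Tc}) fails, and so does (\ref{eq:T}) at $\lambda=1$.
\end{proposition}

\subsection{I.i.d.\ Mobility}

Taking $\epsilon=1$ removes all memory from the mobility, but the buffers can still be correlated.

\begin{proposition}\label{prop:iid}
Let $\epsilon=1$, $n=3$ and $B_s=B_r=1$, without feedback. Then the throughput of the network differs from (\ref{eq:T}) for every $0<\lambda<1$.
\end{proposition}

In \cite[Appendix~A]{Liu}, the output of a finite source queue is taken to be a Bernoulli process. In this example it is not: the source is non-empty with probability $\lambda$ in the slot after a departure, but with probability $\rho>\lambda$ in a typical slot. The corresponding fact in continuous time is classical \cite{Laslett}. Neither example conflicts with the close numerical agreement that \cite{Liu} reports for its simulated networks.

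\section{Conclusion}\label{sec:concl}

In the decoupled queuing model, the throughput, delay and capacity formulas of \cite{Liu} follow from detailed balance, an index shift and Little's law. One argument covers both the scenario with feedback and the scenario without it. For the underlying mobile network, the throughput and capacity formulas are not exact in general. We have not bounded their error, and doing so for large networks with fast mobility is a natural next problem.

\appendices

\section{Proof of Lemma~\ref{lem:osd}}\label{app:osd}

A distribution that satisfies detailed balance for a finite irreducible chain is its unique stationary distribution.

\emph{Source buffer.} Let $\lambda<1$. The occupancy moves from $0$ to $1$ with probability $\lambda$. Every other possible upward step has probability $\lambda(1-\mu_s)$, and every downward step has probability $\mu_s(1-\lambda)$. Detailed balance thus reads $\pi_s(1)=\pi_s(0)\tau/(1-\mu_s)$ and $\pi_s(i+1)=\tau\pi_s(i)$ for $1\le i<B_s$, which is (\ref{eq:ps}). Summing the geometric series gives
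\[
\frac1{\pi_s(0)}=1+\frac{\lambda(1-\tau^{B_s})}{\mu_s-\lambda},
\]
which is (\ref{eq:ps0}). If $\lambda=1$, the buffer fills and remains full, in agreement with the limit $\tau\to\infty$.

\emph{Relay buffer.} Take as the state the vector $x=(x_1,\dots,x_k)$ of queue lengths, with $|x|=\sum_j x_j\le B_r$. By (A2), a step that adds a packet to queue $j$ has probability $\rho p_{sr}/k$, and the reverse step has probability $p_{rd}/k=p_{sr}/k$. So the weights $\rho^{|x|}$ satisfy detailed balance. There are $\mathrm{C}_i$ vectors with $|x|=i$, which gives (\ref{eq:pr}).

\section{Proof of Lemma~\ref{lem:mean}}\label{app:mean}

The source is non-empty with probability $\rho$. Given this, by (\ref{eq:ps}), its occupancy minus one has weights $\tau^i$ on $0\le i<B_s$, and hence mean $L_s$. Thus $N_s=\rho(1+L_s)$.

For the relay, (\ref{eq:pr}) and $(i+1)\mathrm{C}_{i+1}=(k+i)\mathrm{C}_i$ give
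\[
(i+1)\pi_r(i+1)=\rho(k+i)\pi_r(i),\qquad 0\le i<B_r.
\]
Summing over $i$ gives (\ref{eq:key}).

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By (A1), a flow delivers packets directly at rate $\rho p_{sd}$. By (A2), its $k$ relay queues together admit packets at rate $\rho p_{sr}(1-\beta)$, which is also the rate at which (A1) supplies them. These queues are bounded and discard nothing once admitted, so they deliver at the same rate. Adding the two rates gives (\ref{eq:T}).

Packets pass through the source buffer at rate $\rho\mu_s$, so by Little's law they spend a mean time $N_s/(\rho\mu_s)$ there. By (A1), whether a departing packet is lost is independent of how long it has waited. Delivered packets therefore have the same mean.

By symmetry, each of the flow's $k$ relay queues has mean length $N_r/k$, so together they hold $N_r$ packets on average. Count a directly delivered packet as spending time zero in them. By Little's law, the mean relay time of a delivered packet is then $N_r/T$. Hence
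\[
\mathbb{E}\{D\}=\frac{N_s}{\rho\mu_s}+\frac{N_r}{T}.
\]
Substituting Lemma~\ref{lem:mean} and (\ref{eq:T}), and cancelling $\rho$, gives (\ref{eq:D}).

\section{Proof of Corollary~\ref{cor:fb}}\label{app:fb}

Since $\beta>0$, feedback strictly lowers $\mu_s$, and so raises $\tau$. It therefore strictly raises $\rho$, because (\ref{eq:ps}) gives
\[
\frac{\rho}{1-\rho}=\frac{\lambda}{\mu_s(1-\lambda)}\sum_{i=0}^{B_s-1}\tau^i .
\]
By (\ref{eq:pr}), $\rho\,dN_r/d\rho$ is the variance of $\pi_r$, so $F$ is nonincreasing in $\rho$. Thus the gap (\ref{eq:gap}) strictly decreases, while $T_c$ is unchanged.

\section{Proofs of Propositions~\ref{prop:slow} and~\ref{prop:iid}}\label{app:cases}

Fix a flow with source $\mathcal S$ and destination $\mathcal D$.

\emph{Proposition~\ref{prop:slow}.} Start a new period in each slot in which some node redraws its position. Periods start at rate at most $n\epsilon$, and positions are constant within a period. A relay can receive a packet from $\mathcal S$ only when $\mathcal D$ is outside the relay's cell, and can deliver it only when $\mathcal D$ is inside. So every packet of the flow that it delivers in a period was already in its buffer when the period began. The $n-2$ relays therefore deliver at most $(n-2)B_r$ packets of the flow per period. Direct deliveries have rate at most $p_{sd}$, and the bound follows.

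For $B_r\ge1$, the right side of (\ref{eq:Tc}) exceeds $p_{sd}$ by a positive amount independent of $\epsilon$. It is also the value of (\ref{eq:T}) at $\lambda=1$. Both formulas therefore fail for small $\epsilon$.

\emph{Proposition~\ref{prop:iid}.} The flow has one relay, which relays for no other flow. At most one cell contains two or more nodes, so there is at most one opportunity per slot. Put $p=p_{sr}=p_{rd}$.

The pair $(a,x)\in\{0,1\}^2$ of source and relay occupancies is an irreducible Markov chain. Let $q_{ax}$ be its stationary distribution. The source on its own is the chain of Appendix~\ref{app:osd}, so $q_{10}+q_{11}=\rho$ and
\begin{equation}
1-\rho=(1-\lambda)(1-\rho+\mu_s\rho).\label{eq:srcbal}
\end{equation}
The relay admits and delivers at equal rates, so $q_{10}=q_{01}+q_{11}$. Call this common value $v$. The true throughput is $p_{sd}\rho+pv$.

Suppose that (\ref{eq:T}) holds. Then $v=\rho/(1+\rho)$, and hence $q_{11}=\rho v$ and $q_{01}=(1-\rho)v$. The balance equation at state $(0,1)$ is
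\[
q_{01}=(1-\lambda)\bigl[(1-p)q_{01}+\mu_s q_{11}+p\,q_{10}\bigr].
\]
After division by $v$, it becomes
\[
1-\rho=(1-\lambda)(1-\rho+\mu_s\rho+p\rho).
\]
This contradicts (\ref{eq:srcbal}), since $(1-\lambda)p\rho>0$.

\end{document}
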